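\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}

\title{Request-or-Prune Learning in Unstructured Matching Markets:\\ Almost Sure Convergence with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study UCB-DMA, the coordination-free algorithm of Maheshwari, Mazumdar and Sastry for bandit learning in two-sided matching markets. Its logarithmic regret bound assumes that the market is $\alpha$-reducible, and we ask what this assumption provides. It is not needed for convergence. In every market, the unmodified algorithm converges almost surely to a stable matching, and the regret of each agent is asymptotically of order $|\F|(1+\Delta^{-2})\log T$ in probability, where $|\F|$ is the number of firms and $\Delta$ is the smallest utility gap. Structure is needed, however, to take expectations. For every admissible step size there is a market with a unique stable matching and noiseless rewards in which the expected number of collisions is $\Omega(T^{0.98})$. Finally, the exponential dependence on the number of agents in the original bound is real, although it is absent from the asymptotic rate.
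\end{abstract}

\section{Introduction}

Participants in online labor and service markets learn what they want while competing for it. In the bandit model of such a market \cite{LMJ}, agents repeatedly request firms, each firm accepts its favorite applicant, and only accepted agents observe a reward. Protocols that coordinate the agents can learn a stable matching quickly. Much less is known about agents who simply run standard learning algorithms on their own observations.

Maheshwari, Mazumdar and Sastry \cite{MMS} proposed a natural rule of this kind, called UCB-DMA. An agent sorts the firms by upper confidence bounds. For each firm, a two-armed adversarial bandit decides whether to request that firm or to prune it and move on. They bound the expected regret by $O(C|\A||\F|(1+\Delta_*^{-2})\log T)$ in $\alpha$-reducible markets, where $\Delta_*$ is the least sub-optimality gap and $C$ may be exponential in the number of agents. Their proof follows a hierarchy: the top pair settles, then the next pair, and so on. They leave general markets and the size of $C$ open.

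A bound on expected regret makes two assertions: that typical runs settle, and that slow runs are rare. The hierarchy yields both at once, which hides the possibility that only one of them depends on it. We therefore ask:

\begin{quote}
\textbf{Does the hierarchy make request-or-prune learning converge, or does it only keep rare slow runs out of the expectation?}
\end{quote}

\paragraph{Contributions.} The second alternative is correct. All our results concern UCB-DMA as published, with any step size $\eta\in(0,1/50]$.
\begin{enumerate}
\item In \emph{every} market, the agents converge almost surely to a stable matching. The regret of each agent is asymptotically $O(|\F|(1+\Delta^{-2})\log T)$ in probability, with a constant that does not depend on the market (Theorem~\ref{t1}).
\item There is a market with a \emph{unique} stable matching in which the expected number of collisions is $\Omega(T^{1-\eta})$ (Theorem~\ref{t2}). In each market this number is $O(T^{1-\epsilon})$ for some $\epsilon>0$. It is logarithmic if the firm-optimal stable matching is Pareto efficient for the agents (Proposition~\ref{p1}).
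\item The constant $C$ must be exponential in the number of agents (Theorem~\ref{t3}). The preprint \cite{MMS} attributes this growth to the proof technique, but it is a property of the algorithm.
\end{enumerate}

\paragraph{Organization.} Section~2 reviews the literature. Sections~3 and~4 recall the model and the algorithm. Section~5 states the results and sketches their proofs, and Section~6 concludes. Complete proofs are in the Appendix.

\section{Related works}

Liu, Mania and Jordan \cite{LMJ} introduced stable regret and gave centralized algorithms. Decentralized algorithms with logarithmic or polylogarithmic expected regret in general markets rely on publicly observed matches \cite{LRMJ,KL}, common phases \cite{BSS}, or messages encoded in collisions \cite{ZWF}. The recent protocol of Chen, Gao and Zhang \cite{CGZ} needs no common clock, and synchronizes the agents through a designated firm. In expectation these algorithms do better than UCB-DMA, as Theorem~\ref{t2} shows, but they use information or coordination that UCB-DMA forgoes.

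The closest work on uncoordinated learning, after \cite{MMS}, is by Etesami and Srikant \cite{ES}. They show that exponential weights has logarithmic regret in hierarchical markets and converges locally in general ones. For global convergence they use a different algorithm, which succeeds with a prescribed probability less than one. Shah, Ferguson and Marden \cite{SFM} obtain a guarantee of the latter type for trial-and-error learning with noiseless utilities. To our knowledge, the literature contains no earlier proof of almost sure convergence at a logarithmic rate, in all markets, for a coordination-free rule that sees only its own noisy history.

Several of our ideas have precedents. Following a best-reply path with probability bounded below is the standard route to convergence in weakly acyclic games \cite{Young}. Such paths exist in matching markets \cite{RV}, and we adapt the two-phase path of \cite{AGMRV}. The difficulty here is that the learners have unbounded memory on many different scales. Wu, Xu and Yao \cite{WXY} showed that accumulated history makes dual averaging exponentially slow in certain dominance-solvable games. The same doubling of delays underlies our lower bounds. Gaps between typical and expected regret are known for a single learner \cite{FG}, where they come from reward noise. In our examples the rewards are deterministic.

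\section{Setting}

There are finite sets of agents $\A$ and firms $\F$, with $|\A|\le|\F|$. Each firm has a strict ranking of the agents. Agent $a$ has distinct unknown utilities $u_a(f)\in[0,\bar u]$, and $\Delta=\min_{a,f\ne g}|u_a(f)-u_a(g)|$.

In each round every agent requests one firm. Firm $f$ is \emph{available} to $a$ if no agent that $f$ prefers to $a$ requests it, and \emph{blocked} otherwise. We also write these availabilities as $+$ and $-$. An agent that requests an available firm is \emph{matched} and observes a 1-sub-Gaussian reward with mean $u_a(f)$. Rewards are independent, and identically distributed for each pair. An agent that requests a blocked firm \emph{collides} and earns nothing. Agents observe only their own outcomes.

\subsection{Preliminaries on matching markets}

A matching $\mu:\A\to\F$ is \emph{stable} if, when everyone requests according to $\mu$, each agent requests its best available firm. Firm-proposing deferred acceptance \cite{GS} ends at the \emph{firm-optimal} stable matching. A market is \emph{$\alpha$-reducible} if every submarket contains an agent and a firm that rank each other first within it.

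Given a stable matching $\mu$, let $N_a(T)$ be the number of rounds up to $T$ in which $a$ is not matched with $\mu(a)$. The \emph{stable regret} $R_a(T)$ is $Tu_a(\mu(a))$ minus the total utility of the matches of $a$. Thus $|R_a(T)|\le\bar uN_a(T)$. We write $\Delta_*$ for the least positive value of $u_a(\mu(a))-u_a(f)$.

\section{Description of the Algorithm}

We restate Algorithms 2 and 3 of \cite{MMS} in convenient coordinates. Each pair $(a,f)$ has a \emph{module}. In each round, agent $a$ \emph{considers} the firms in decreasing order of an index, with ties broken in a fixed order. The module of a considered firm tosses a coin and either requests the firm, which ends the scan, or prunes it. If every firm is pruned, the agent makes a \emph{fallback} request to the firm of highest index, and its outcome updates only that firm's statistics.

\subsection{Stochastic Bandit Subroutine}

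Let $M_{a,f}$ be the number of matches of $a$ with $f$ so far, $\hat u_{a,f}$ their average reward, and $\bar M_a=\sum_fM_{a,f}$. The index of $f$ is $+\infty$ if $M_{a,f}=0$, and otherwise
\[
\hat u_{a,f}+\sqrt{2\log\big(1+(\bar M_a+1)\log^2(\bar M_a+1)\big)/M_{a,f}}.
\]

\subsection{Adversarial Bandit Subroutine}

A module runs the log-barrier algorithm of \cite{WL,BLLW} with $\eta\le1/50$ and $\lambda=8\eta$. A \emph{step} of the module is a round in which it is considered. Its auxiliary probability $x\in(0,1)$ is encoded by the \emph{counter}
\[
z=\frac1{1-x}-\frac1x .
\]
The request probability $p$ and the change in $z$ depend on the outcome of the module's previous step:
\[
\begin{array}{l|c|ccc}
\text{previous outcome}&p&\text{match}&\text{collision}&\text{prune}\\\hline
\text{match}&1-(1-x)/(1+\lambda)&0&-\eta/p&+\eta/(2(1-p))\\
\text{collision}&x&+\eta/p&0&-\eta/(2(1-p))\\
\text{prune}&x/(1+\lambda/2)&+\eta/(2p)&-\eta/(2p)&0
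\end{array}
\]
Initially $z=0$, and the first step uses the last row with $p=1/2$.

A module with large $|z|$ nearly always requests if $z>0$ and prunes if $z<0$. About once in $|z|$ steps it does the opposite, and then $|z|$ changes by a factor close to $1\pm\eta/2$. Its randomness therefore has the same relative size at every scale. This drives both the convergence and the heavy tails.

\section{Bounds on the regret}

Throughout, every agent runs UCB-DMA with a fixed $\eta\in(0,1/50]$.

\begin{theorem}\label{t1}
In every market there is a random stable matching $\mu$ such that the following hold for every agent $a$.
\begin{enumerate}
\item[(a)] Almost surely $N_a(T)\le W_a(T)$ for all large $T$, where $W_a$ is a nondecreasing process with
\[
\E W_a(T)\le c_\eta|\F|(1+\Delta^{-2})\log T\qquad(T\ge2)
\]
and $c_\eta$ depends only on $\eta$.
\item[(b)] $\E N_a(T)=O(T^{1-\epsilon})$, where $\epsilon>0$ depends only on $|\A|$, $|\F|$ and $\eta$.
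\end{enumerate}
\end{theorem}

By (a) and Markov's inequality, for every $K>0$,
\[
\limsup_{T\to\infty}\Pr\big[N_a(T)>Kc_\eta|\F|(1+\Delta^{-2})\log T\big]\le1/K .
\]
The Borel--Cantelli lemma along $T=\exp(e^k)$ also gives $N_a(T)=O(\log T\,(\log\log T)^2)$ almost surely. Part (b) is far weaker than (a), and it has to be.

\begin{theorem}\label{t2}
There are a market with a unique stable matching and noiseless rewards, and a constant $c>0$, with the following property. For all large $T$, with probability at least $cT^{-\eta}$, at least $cT$ of the first $T$ rounds contain a collision. In particular, $\sum_a\E N_a(T)=\Omega(T^{1-\eta})$.
\end{theorem}

This is a lower bound on collisions, through which \cite{MMS} bound the regret, and on unstable rounds, which are the regret of \cite{ES}. We do not claim it for the signed quantity $R_a$, in which matches above the stable partner offset collisions. The example needs a cycle of agents who would all gain by trading firms. Without one, the argument of \cite{MMS} extends.

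\begin{proposition}\label{p1}
If the firm-optimal stable matching $\mu$ is Pareto efficient for the agents, then $\E N_a(T)=O(\log T)$ for every $a$.
\end{proposition}

Even in a hierarchy, the rate in Theorem~\ref{t1}(a) can take exponentially long to set in.

\begin{theorem}\label{t3}
For every large $m$ there are an $\alpha$-reducible market with $2m+2$ agents, $\bar u\le8m+5$ and $\Delta_*\le1$, and a horizon $T\ge2$, such that
\[
\sum_a\E R_a(T)\ge2^m\,|\F|\,\Delta_*^{-2}\log T .
\]
\end{theorem}

\paragraph{Sketch of the proofs.} We first fix some terms. A round is \emph{regular} if no agent falls back and every agent considers all firms that it truly prefers to the one it requests.

A \emph{plan} is a map $d:\A\to\F\cup\{\varnothing\}$, where $\varnothing$ ranks below every firm. The module $(a,f)$ is \emph{active} if $a$ weakly prefers $f$ to $d(a)$. Its \emph{sign} $\sigma$ is $+$ if $f=d(a)$ and $-$ otherwise. It \emph{obeys} by requesting if $\sigma=+$ and by pruning if $\sigma=-$. In a regular round in which all considered active modules obey, the requests are given by $d$.

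An active module is \emph{consistent} if its sign equals its availability when the other agents follow $d$. Every agent always has an available firm, so a plan whose active modules are all consistent is a stable matching. The state is \emph{locked at level $s$} if, for some stable matching $d$, all active modules have $\sigma z\ge s$.

Finally, a module of sign $+$ \emph{slips} if it prunes and its previous outcome was a collision. A module of sign $-$ slips if it is matched and its previous outcome was not a match.

\begin{lemma}\label{main}
The following hold in every market. In (L2) and (L3), rounds are counted from an arbitrary stopping time, probabilities are conditional on the past, and constants depend only on $|\A|,|\F|,\eta$.
\begin{itemize}
\item[\textbf{(L1)}] With probability $1-O(T^{-1/100})$, at most $T^{1/50}$ of the first $T$ rounds are irregular.
\item[\textbf{(L2)}] Suppose the state is locked on $d$ at a large level $s$. Let $\rho$ be the first $k$ such that more than $\sqrt{s+k}$ of the first $k$ rounds are irregular. With probability $1-O(s^{-1/4})$, for all $k<\rho$, no active module has slipped by round $k$, and the requests differ from $d$ in at most $(s+k)^{3/4}$ of the first $k$ rounds.
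\item[\textbf{(L3)}] Say that an \emph{alarm} occurs at round $k$ if more than $k^{1/3}$ of the first $k$ rounds are irregular. There are constants $s_0,K,\pi_0>0$ such that, if an integer $r\ge s_0$ bounds all current values of $|z|$, then with probability at least $\pi_0$, within $Kr$ rounds an alarm occurs or the state is locked at level $r$.
\end{itemize}
\end{lemma}

The key point is that $\pi_0$ does not depend on the state. To prove (L3), we hold all modules fixed and release them in increasing order of $|z|$. The released modules are steered to an equilibrium among themselves, after which their counters grow unaided to the next scale. About $\log T$ attempts fit before time $T$, which gives Theorem~\ref{t1}(b). Part (a) follows from an analysis of the locked state.

For the lower bounds, note that an agent who has held a firm for $t$ rounds needs about $t$ collisions to give it up. A chain of displacements therefore doubles the elapsed time at each link, which gives Theorem~\ref{t3}. A chain of vacancies does the same. On a ring the two can chase each other. Keeping them apart costs a factor of at most $2^{\eta}$ in probability per doubling of time, which gives Theorem~\ref{t2}.

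\section{Conclusions}

Request-or-prune learning finds a stable matching in every market, at a logarithmic rate whose constant is linear in the number of firms. Market structure governs the tail of the time needed to get there. Two questions remain open: which stable matching is selected when there are several, and exactly which markets have $\E N_a(T)=O(\log T)$.

\appendix
\begin{center}\Large\bf Appendix\end{center}

Section A studies one module against arbitrary opponents. Section B proves Lemma~\ref{main}, and Section C proves the upper bounds. Section D analyzes chains of agents, and Section E proves the lower bounds.

\section{The adversarial bandit module}

In Sections A--C, $c$ denotes positive constants that depend only on $\eta$. Write $z^\pm=\max(\pm z,0)$. The definition of $z$ gives
\[
1+z^+\le\frac1{1-x}\le2+z^+,\qquad 1+z^-\le\frac1x\le2+z^- .
\]
Hence a request changes $z$ by at most $\eta(2+z^-)$, and a prune changes it by at most $\eta(2+z^+)$.

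When studying a step, we condition on the past, on the other agents' current coins, and on the coins earlier in the agent's scan. This determines the availability $\sigma$ and leaves the module's own coin fresh. By the table, the new value $z'$ satisfies
\begin{equation}\label{drift}
\E[z'-z]=\sigma\eta/2,\qquad \E|z'-z|\le3\eta/2,\qquad \E[z'^2-z^2]\le1+|z| .
\end{equation}

\begin{lemma}\label{reg}
Consider a module between two stopping times at most $n$ rounds apart, starting from $z_0$. Let $H$ count its blocked steps and $M$ its matches. Whatever the other modules do,
\[
\E[\mathrm{prunes}]\le c\big(\E H+z_0^-+\log(n+2)\big),\qquad
\E[\mathrm{collisions}]\le c\big(\E M+z_0^++\log(n+2)\big).
\]
\end{lemma}

\begin{proof}
Let $h(z)=\log(1+z^+)-z^-$. Its derivative $1/(1+z^+)$ lies in $[1-x,1]$ and changes by a factor of at most 2 over one increment. By \eqref{drift} and Jensen's inequality, the expected total increase of $h(z)$ is at most $z_0^-+\log(1+n)$.

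At an available step that does not follow a collision, $z'\ge z$, so $h(z)$ gains at least $\eta(1-x)/4$ in mean. There are at most $2H+1$ other steps, each losing at most $3\eta/2$ in mean. This bounds $\E\sum(1-x)$, summed over all steps, by the first right-hand side. The probability of a prune is at most $1-x$, plus $\lambda/2$ if the previous outcome was a prune. The first inequality follows.

For the second, use $h(-z)$. At a blocked step that does not follow a match, it gains at least $\eta x/4\ge\eta p/4$ in mean. At most $M+1$ steps follow a match, each losing at most $3\eta/2$ in mean. At the remaining steps it falls only upon a match, and by at most $4\eta$. Sum these estimates.
\end{proof}

To \emph{force} a module is to replace its coin by the obedient action, leaving its update unchanged. If $Q$ is the resulting law, and the forced actions have true probabilities whose product is at least $\omega$, then $\Pr[E]\ge\omega Q[E]$ for every event $E$.

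\begin{lemma}\label{mono}
Let a module with sign $\sigma$ start from $\sigma z\ge y\ge0$.
\begin{enumerate}
\item[(i)] Until it slips, $\sigma z$ never falls more than $2\eta$ below an earlier value. Each disobedient step that follows an obedient one and is not a slip raises $\sigma z$ by at least $\eta|z|/2$. The first assertion remains true when these increments are omitted.
\item[(ii)] If it is forced for $n$ rounds, it does not slip, and the forced actions have probability product at least $\frac25e^{-4n/(1+y)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma=+$. Without slips, $z$ falls only when a run of collisions begins, and by at most $\eta/x\le2\eta$. The run must end with a match, which adds $\eta/x'$ for some $x'<x$ and so repairs the loss. Let $\sigma=-$. Without slips, $z$ rises only at a prune that ends an initial run of matches, and by at most $2\eta$. The rest of (i) is read from the table.

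In (ii), the first action has probability at least $2/5$. Each later one has probability at least $1-\min\{0.6,\,2/(1+y)\}$, by (i).
\end{proof}

\section{Proof of Lemma \ref{main}}

\subsection{Proof of (L1)}

Put $\gamma=1/100$. Stop at time $T$, or earlier if an average of $k$ rewards of some pair, for some $k$, errs by more than $\Delta/4+\sqrt{2\gamma\log T/k}$. Early stopping has probability at most $2|\A||\F|T^{-\gamma}\sum_ke^{-k\Delta^2/32}=O(T^{-\gamma})$. Call a count \emph{small} if its expectation up to this stopping time is $O(T^\gamma)$.

Call a module's request \emph{premature} if a better firm comes later in the scan. Suppose $T$ is large and $M_{a,f}\ge T^\gamma$. Then $\bar M_a\ge T^\gamma$, so every firm $g$ has index at least $u_a(g)-\Delta/4$, while $f$ has index at most $u_a(f)+\Delta/2$. Premature requests to $f$ therefore occur only while $M_{a,f}<T^\gamma$. By Lemma~\ref{reg}, their number is small.

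Now run firm-proposing deferred acceptance on the true preferences. We claim, by induction over the proposals, that if $f$ proposes to $a$ then the number of prunes of $(a,f)$ is small. Each agent $a'$ that $f$ prefers to $a$ has already received a proposal from a firm $g$ that it prefers to $f$. Whenever $a'$ requests $f$, it either prunes $g$ or makes a premature request. So the number of rounds in which $f$ is blocked for $a$ is small, and Lemma~\ref{reg} proves the claim.

Every agent receives a proposal, so the number of fallbacks is small. Every irregular round contains a fallback or a premature request. Markov's inequality gives (L1).\qed

\subsection{Proof of (L2)}

We prove (L2) for any plan $d$ such that each active module is either forced, or is consistent and starts with $\sigma z\ge s$. We also show that each unforced active module satisfies, for $k,y\ge1$,
\begin{equation}\label{grow}
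\Pr[k<\rho,\ \text{no slip by round }k,\ \sigma z(k)<y]=O\big((y+\sqrt{s+k})/k\big).
\end{equation}

Let $\tau$ be the first of $k$, $\rho$, a slip of any active module, and the time at which $\sigma z\ge y+1$. Until then, each active module obeys with probability at least $1/2$. At a step following an obedient step, $|z'-z|\mathbf 1\{\text{disobey}\}$ has mean exactly $\eta/2$. By Lemma~\ref{mono}(i), these terms sum to $O(y)$ up to $\tau$. So the module makes $O(y)$ obedient steps in expectation.

Draw all coins at the start of each round. With probability at least $2^{-|\F|}$, all active modules of the agent draw obedient coins. If such a round is regular, our module makes an obedient step. Hence $2^{-|\F|}\E\tau\le O(y)+\sqrt{s+k}+1$. The event in \eqref{grow} implies $\tau=k$, which proves \eqref{grow}.

Next, let $\nu$ be the first round $k$ at which $k=\rho$, a slip occurs, or an unforced active module has $\sigma z(k)<(s+k)^{3/4}$. Let $S$ range over $s,2s,4s,\dots$. The third cause cannot act alone for $k\le s$. If it acts alone at some $k\in[S,2S]$, then $\sigma z(S)<(3S)^{3/4}+1$. By \eqref{grow}, these events have total probability $\sum_SO(S^{-1/4})=O(s^{-1/4})$.

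In a round $k\le\nu$, a run of disobedient steps begins with probability $O((s+k)^{-3/4})$. It continues with probability at most $1/2$ per step. Adding the irregular rounds, the expected number of rounds up to $\min(S,\nu)$ whose requests differ from $d$ is $O(\sqrt S)$.

By consistency, a module of sign $-$ can slip only when the other agents' requests differ from $d$. A module of sign $+$ can slip only at its first step, or at the step following one in such a round. Each opportunity produces a slip with conditional probability $O((s+k)^{-3/4})$. So the probability of a slip at $\nu$ is $\sum_SO(S^{1/2-3/4})=O(s^{-1/4})$. Finally, Markov's inequality at each $S$ bounds the number of rounds that differ from $d$, with the same total failure probability.\qed

\subsection{Proof of (L3)}

List the $q=|\A||\F|$ modules as $e_1,\dots,e_q$ in increasing order of their initial $|z|$. Put $r_i=\max(s_0,\lceil|z_{e_i}|\rceil)$ and $r_{q+1}=r$. We describe a bounded number of periods with forced coins. Each period reaches its goal or raises an alarm with probability bounded below. We stop after an alarm or a failure. The constants in $O(\cdot)$ are chosen period by period and do not depend on $s_0$, which is chosen last.

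In stage $i=1,\dots,q$, the modules $e_1,\dots,e_i$ are \emph{released}. The others are \emph{pinned}: they are forced to request if their initial counter was nonnegative, and to prune otherwise. Let $o(a)$ be the best firm whose module is pinned to request, or $\varnothing$ if there is none. The \emph{options} of $a$ are $o(a)$ and the firms above it whose modules are released. The \emph{best reply} of $a$ is its best available option above $o(a)$, or $o(a)$ if there is none.

At the start of stage $i$, with $s=r_i$, we maintain the following:
\begin{itemize}
\item $O(s)$ rounds have elapsed, and the released counters are $O(s)$;
\item a current plan $d$ gives every agent one of its options;
\item the active modules among $e_1,\dots,e_{i-1}$ have $\sigma z\ge s$.
\end{itemize}
Initially $d(a)$ is the value of $o(a)$ when all modules are pinned. Releasing a module never removes an option.

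\emph{A best-reply path.} While some agent has an available option above $d(a)$, move it to its best reply. Each move raises one entry of $d$, so there are at most $q$ moves. Afterwards, any agent not at its best reply is blocked at its current firm. Move such agents to their best replies, one at a time. The departure of a blocked agent makes no firm available to anyone. Thus every further move lowers an entry of $d$, and there are at most $q$ of them. At the end, all released active modules are consistent.

\emph{Carrying out a move.} To move $a$, force the active modules of all other agents. Treat the released modules $(a,f)$ above $o(a)$ in decreasing order of preference. While treating $(a,f)$, force all better modules of $a$ to prune, leave its other released modules free, and run $k=K_1s$ rounds for a large constant $K_1$.

In every regular round, $(a,f)$ is considered and has the availability $\sigma$ determined by $d$. If an alarm has probability at least $1/10$, this period is done. Otherwise the expected number of irregular rounds in it is at most $k/10+O(k^{1/3})\le k/5$. By \eqref{drift}, at the end of the period,
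\[
\E[\sigma z]\ge0.3\eta k-O(s)\ge\eta k/4,\qquad \E z^2=O(k^2).
\]
The Paley--Zygmund inequality, applied to $(\sigma z)^+$, gives $\sigma z\ge\eta k/8\ge2s$ with probability bounded below. By \eqref{drift} and Markov's inequality, we may also require that all released counters remain $O(s)$. If $\sigma=+$, the move ends at $f$. Otherwise we pass to the next module, and end at $o(a)$ if none remains.

Carry out the whole path in this way. Then apply the procedure once more to each agent, which leaves $d$ unchanged. Now every released active module is consistent and has $\sigma z\ge s$.

\emph{Growing to the next scale.} Stop forcing the released modules and wait $K_2r_{i+1}$ rounds. For large $s_0$ we have $(O(s)+k)^{1/3}\le\sqrt{s+k}$ for all $k$, so $\rho$ cannot occur without an alarm. Apply the general form of (L2), and \eqref{grow} with $y=r_{i+1}$. For large $K_2$, with probability at least $1/2$, either an alarm occurs or all released active modules end with $\sigma z\ge r_{i+1}$. Markov's inequality again supplies the upper bounds. This restores the three conditions. After stage $q$ nothing is pinned, so the state is locked at level $r$.

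\emph{The cost of forcing.} There are boundedly many maximal intervals during which a module is forced. The initial interval of $e_i$ lasts $O(r_i)$ rounds, and $r_i\le s_0(1+|z_{e_i}|)$ at its start. Any other interval lies within some stage $i$, starts with $\sigma z\ge r_i$, and lasts $O(r_i)$ rounds. By Lemma~\ref{mono}(ii), the probability product of all forced actions is bounded below by a constant.\qed

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem \ref{t1}(b)}

Fix a large $T$ and put $s=\lceil\sqrt T\rceil$. Mark off $J=\lfloor\epsilon_1\log T\rfloor$ successive \emph{attempts} along the trajectory. Before each, skip a number of rounds that is uniform on $\{s,\dots,2s\}$ and independent of everything else. Let $r^{(j)}$ be the least integer that bounds the current time and all $|z|$ at the start of attempt $j$. The attempt lasts $Kr^{(j)}$ rounds.

By \eqref{drift}, $\E r^{(1)}=O(s)$ and $\E r^{(j+1)}\le K'\E r^{(j)}$ for a constant $K'$. For small $\epsilon_1$, the attempts end at expected time $O(T^{5/8})$, hence before $T^{3/4}$ with probability $1-O(T^{-1/8})$. By (L3), with probability at least $1-(1-\pi_0)^J$, some attempt raises an alarm or locks the state at level $s$.

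On the event in (L1), an alarm before time $T$ requires an irregular round within $T^{3/50}$ rounds of the start of the attempt. Given the trajectory, at most $T^{4/50}$ starting times have this property. Because of the random skips, the probability of using one is at most $JT^{4/50}/s$.

Apply (L2) at the first time the state is locked at level $s$. On the event in (L1), $\rho$ does not occur by time $T$. We conclude that, with probability $1-O(T^{-\epsilon})$ for some $\epsilon\in(0,1/100]$, there is a stable matching $d_T$ such that:
\begin{itemize}
\item the requests differ from $d_T$ in at most $3T^{3/4}$ of the first $T$ rounds;
\item during $[T^{3/4},T]$, its active modules do not slip and have $\sigma z\ge\sqrt T-1$.
\end{itemize}
Almost surely this holds for all large $T=2^k$. The first property makes $d_{2^k}$ and $d_{2^{k+1}}$ equal for large $k$. Call their eventual value $\mu$. Summing the failure probabilities over $k'\ge k$ gives $\Pr[N_a(2^k)>3\cdot2^{3k/4}]=O(2^{-\epsilon k})$, which proves (b).\qed

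\subsection{Proof of Theorem \ref{t1}(a)}

All pathwise bounds below hold almost surely for large $T$. We have shown that the modules active under $\mu$ slip finitely often and have $\sigma z\to\infty$. By \eqref{drift} and the Borel--Cantelli lemma along powers of two, $|z(T)|\le T^2$. Lemma~\ref{mono}(i) then allows each of them at most $c\log T$ runs of disobedient steps. A run eventually continues with probability at most $1/2$ per step. L\'evy's conditional Borel--Cantelli lemma, applied for each possible value of $\mu$, gives at most $c\log T$ disobedient steps. This bounds the prunes of $\mu(a)$, the fallbacks of $a$, and its requests to each better firm.

If $a$ requests a worse firm $f$ without pruning $\mu(a)$, then $f$ precedes $\mu(a)$ in the scan. By the strong law of large numbers, either $M_{a,f}$ stays bounded, or at late times this requires the exploration bonus of $f$ to be at least $\Delta/2$. Hence, for $B=c(1+\Delta^{-2})$,
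\[
M_{a,f}(T)\le B\log T\qquad\text{for all $a$ and all }f\ne\mu(a).
\]
Each collision of $a$ at $\mu(a)$ coincides with a match of another agent there, so there are at most $|\A|B\log T$ of them.

Let $C_{a,f}(T)$ count the collisions of module $(a,f)$ up to time $T$, stopped when $M_{a,f}$ first exceeds $B\log T$. This is nondecreasing in $T$, and Lemma~\ref{reg} gives $\E C_{a,f}(T)\le cB\log T$. The process $W_a(T)=c|\F|B\log T+\sum_fC_{a,f}(T)$ has the required properties.\qed

\subsection{Proof of Proposition \ref{p1}}

Let $a$ prefer $g$ to $f$, and suppose its $j$th match is with $f$, in a round where $f$ precedes $g$. Then the index of $g$ is at most $u_a(g)-\Delta/2$, or the index of $f$ is at least $u_a(f)+\Delta/2$. As in the standard analysis \cite[Chapter 8]{LS}, a union bound over sample sizes gives the first event probability $O(1/(1+j\log^2j))$, and the second accounts for $O(\log T)$ matches with $f$ in expectation.

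Repeat the deferred acceptance induction of (L1), with ``small'' now meaning expectation $O(\log T)$. If the number of prunes of $(a,g)$ is small, then so is the number of matches with any worse firm, by the previous paragraph. By Lemma~\ref{reg}, so is the number of requests to that firm. The induction therefore goes through. Fallbacks, requests below $\mu(a)$, and collisions at $\mu(a)$ all have small counts.

By Pareto efficiency, the agents can be ordered so that any firm that $a$ prefers to $\mu(a)$ is $\mu(a')$ for an earlier agent $a'$. We have $M_{a,\mu(a')}(T)\le N_{a'}(T)$. Lemma~\ref{reg} and induction along this order finish the proof.\qed

\section{Fronts in a chain of agents}

Both examples have noiseless rewards and are built from \emph{chain agents}. A chain agent values its first choice exactly 1 above its second choice, and its second choice at least 1 above every other firm. Its second choice ranks it first. Its \emph{node} is the module of its first choice. A round is \emph{clean} if each chain agent considers its first choice and requests its first or second choice without falling back.

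We fix the market and $\Lambda=2^m$, and let $t\to\infty$. We measure time in units of $t$ and scale counters as $Z=2z/(\eta t)$. \emph{Nearly always} means in all but $o(t)$ rounds, in expectation.

\begin{lemma}\label{clean}
Uniformly over histories at time $t$, and whatever coins the nodes use, the rounds in $(t,\Lambda t]$ are nearly always clean. From the initial state, the same holds for $[1,\Lambda t]$.
\end{lemma}

\begin{proof}
A second choice is never blocked. Its counter stays nonnegative, and by Lemma~\ref{reg} it is pruned $O(\log t)$ times in expectation. In any other unclean round, some module $(a,f)$ requests while $f$ precedes a firm that is better by at least 1. This requires $M_{a,f}\le3\log t$.

A counter rises only at a match or at the step after one, and each rise multiplies $2+z^+$ by at most $1+\eta$. So a module with $M_{a,f}\le3\log t$ has $z^+\le2t^{6\eta}=o(t)$. Apply Lemma~\ref{reg}, stopped when $M_{a,f}$ exceeds $3\log t$.
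\end{proof}

We define an \emph{ideal front} on nodes $0,\dots,2m$, with initial sizes $y_0\ge0$ and $y_1,\dots,y_{2m}>0$, and parameters $\theta,\theta'\in[0.5\eta,0.58\eta]$. Put $s_0=0$. Until time $s_j$, the size $Y$ of node $j$ jumps to $(1+\theta)Y$ at rate $1/(\theta Y)$. Let $Y_j$ be its size at $s_j$. It then jumps to $(1-\theta')Y$ at rate $1/(\theta'Y)$, and so reaches zero at time
\[
s_{j+1}=s_j+Y_jD_j,\qquad D_j=\sum_{l\ge0}\theta'(1-\theta')^lE_{j,l}.
\]
The $E_{j,l}$ are independent exponentials of mean 1, and different nodes use independent randomness. In the \emph{slowed} front, the $E_{j,l}$ with $j<m$ and $l<\lceil2/\eta\rceil$ have mean $1+\beta$, where $\beta=0.6\eta$. The relative entropy of the slowed law with respect to the ordinary one is
\begin{equation}\label{kl}
m\lceil2/\eta\rceil\big(\beta-\log(1+\beta)\big)\le0.364\,\eta m .
\end{equation}

\begin{lemma}\label{limit}
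Consider nodes $0,\dots,2m$ with $\sigma Z_j\to y_j$ at time $t$, for a common sign $\sigma$. Suppose that, up to a stopping time $\tau\le\Lambda t$, node $0$ nearly always has availability $-\sigma$, and each later node is nearly always available exactly when its predecessor requests. Say that a node \emph{crosses} when first $\sigma z\le0$.

The process can be driven by the exponentials of an ideal front so that, up to $\tau$, the scaled counters before crossing and the crossing times converge in probability to the ideal ones. Each node nearly always obeys $\sigma$ before crossing and $-\sigma$ afterwards. This remains true when the exponentials have the slowed law.
\end{lemma}

\begin{proof}
Consider a node with $|Z|\ge\varepsilon$ whose availability is nearly always constant. Call a step \emph{standard} if it has this availability and follows the usual outcome, namely the result of obeying the sign of $z$ under this availability. By the table, at a standard step the counter either stays fixed or moves by $(\vartheta+o(1))|z|$ in the direction of the availability. The move has probability $(1+o(1))\eta/(2\vartheta|z|)$, which is rate $1/(\vartheta|Z|)$ in scaled time. Here
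\[
\vartheta=\tfrac\eta2(1+\lambda)\ \ (z>0,\text{ available}),\qquad
\vartheta=\tfrac\eta2\ \ (z>0,\text{ blocked}),\qquad
\vartheta=\tfrac\eta2(1+\tfrac\lambda2)\ \ (z<0).
\]
There are $O(1)$ disobedient steps and $o(t)$ nonstandard steps in expectation. At a nonstandard step, the increment is $O(1)$ except with probability $O(1/t)$. So, with probability $1-o(1)$, these steps change $Z$ by $o(1)$ in total.

This has a consequence that we record for later use. Let $y>0$ be fixed.
\begin{quote}
$(*)$ Suppose a node has $\sigma'Z\ge-y$ at a stopping time, and then nearly always has availability $\sigma'$ during some period. The expected scaled time in this period before $\sigma'Z\ge y$ is at most $4y+o(1)$. With probability $1-o(1)$, once this level is reached, $\sigma'Z\ge y-o(1)$ for the rest of the period.
\end{quote}
The first assertion is optional stopping with \eqref{drift}. The second holds because standard steps only increase $\sigma'Z$.

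Now generate each move at standard steps by letting the accumulated hazard, the sum of $-\log(1-\text{probability of a move})$, exceed a fresh exponential. For node $j$, use one sequence until its predecessor crosses, and the sequence $E_{j,l}$ from then until it crosses itself. Slowing only divides some of these hazards by $1+\beta$. It therefore preserves $(*)$ and the bound on $\E|z'-z|$.

We argue by induction on $j$. The availability of node $j$ switches, up to $o(t)$ rounds, at a time converging to $s_j$. Until $|Z_j|$ drops below $\varepsilon$ there are finitely many moves, whose times and sizes converge to the ideal ones. By $(*)$, the remaining time to cross has mean $O(\varepsilon)+o(1)$. In the ideal front it has mean at most $\varepsilon$. Let $\varepsilon\to0$. After the crossing, Lemma~\ref{reg} shows that node $j$ nearly always obeys $-\sigma$, which supplies the hypothesis for node $j+1$.
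\end{proof}

\begin{lemma}\label{speed}
Suppose all $y_j\le\bar y=(15m)^3$, and $y_j\ge m^{-2}$ for $j\ge1$. Let $A=\max\{j:s_j\le\Lambda-1\}$ and $m'=(1-\eta/100)m$. With probability tending to one as $m\to\infty$, uniformly in the initial sizes,
\[
m'<A<3m/2\ \text{ for the ordinary front},\qquad m/2<A<m'\ \text{ for the slowed front}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=\E D_j$. For an ordinary node, $\kappa=1$. For a slowed node, $1+(1-e^{-1})\beta\le\kappa\le1+\beta$. In both cases $\operatorname{Var}D_j\le(1+\beta)^2\theta'/(2-\theta')\le0.3\eta$.

A size that has risen from $y$ for time $s$ has mean $y+s$ and variance $\theta(ys+s^2/2)\le0.29\eta(y+s)^2$. Write $s_{j+1}=s_j+(y_j+s_j)\xi_j$. Given the earlier nodes, $\xi_j\ge0$ has mean $\kappa$ and variance at most $0.6\eta\kappa^2$.

First, $\E s_j\le(1+\kappa)^j\bar y$ for $j\le m$. Markov's inequality gives both lower bounds on $A$.

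Second, $\log(1+w)\ge w-w^2$ for $w\ge-0.6$. With $w=(\xi_j-\kappa)/(1+\kappa)$, this shows that the conditional mean of $\log(1+\xi_j)$ is at least $\log(1+\kappa)-0.153\eta$. This is at least $0.69$ for an ordinary node and at least $\log2+0.03\eta$ for a slowed one. The conditional variance is at most 1. We also have $s_2\ge m^{-2}D_1$ and $s_{j+1}\ge s_j(1+\xi_j)$. By Chebyshev's inequality for martingales, with probability tending to one, $\log s_j$ is at least $j$ times the stated mean, minus $o(m)$. Taking $j=\lfloor3m/2\rfloor$ and $j=\lfloor m'\rfloor$ gives the two upper bounds on $A$.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{t2}}

\emph{The market.} Take chain agents $a_i$, $i\in\mathbb Z_n$, and $b$, with firms $f_i$ and $g$. The preference lists begin as follows and are completed arbitrarily:
\[
a_i:\ f_i,f_{i+1};\qquad b:\ f_1,g;\qquad f_1:\ a_n,b,a_1;\qquad f_i:\ a_{i-1},a_i\ \ (i\ne1);\qquad g:\ b .
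\]
In a stable matching, everyone gets a first or second choice. If anyone gets a first choice, then going backwards around the ring shows that every $a_i$ gets $f_i$. But then $(b,f_1)$ is a blocking pair. So the unique stable matching gives everyone the second choice.

Node $i$ is the module $(a_i,f_i)$, and the node of $b$ has counter $z_b$. In a clean round, node $i$ is available exactly when node $i-1$ requests, except that node 1 also needs $b$ to prune $f_1$. We choose $m$ large, then $n\ge100m$ large, and then a starting time $t_0$ large.

\emph{Good states.} We use blocks of rounds $(t,\Lambda t]$ with $t=\Lambda^Jt_0$. The state at time $t$ is \emph{good}, with fronts $v,w\in\mathbb Z_n$, if the following hold.
\begin{itemize}
\item[(G1)] The arc $[v,w)$ has between $10m$ and $14m$ nodes. We have $z_i\ge0$ on this arc and $z_i\le0$ off it.
\item[(G2)] $|Z_i|\le(m+\operatorname{dist}(i,w))^3$ for all $i\in\mathbb Z_n$.
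\item[(G3)] $|Z_i|\ge m^{-2}$ for the $2m$ nodes following each front.
\item[(G4)] $Z_b\le-m^{-2}\Lambda^{-2l}$, where $l$ is the number of consecutive near blocks just completed.
\end{itemize}
Here a block is \emph{near} if node $n$ lies in $[v,w+2m]$ at its start. A block \emph{succeeds} if it ends in a good state, each front advances by between $m/2$ and $2m$, and at least half of its rounds contain a collision. During successful blocks, each lap of $v$ around the ring contains at most 33 near blocks.

\emph{Claim.} From a good state at a large time $t$, a block succeeds with probability at least $\Lambda^{-0.6\eta}$ if it is not near, and at least $\omega\Lambda^{-0.6\eta}$ if it is near. Here $\omega>0$ depends only on $m$ and $\eta$.

In a near block, force $b$ to prune $f_1$. By (G4) with $l\le33$ and Lemma~\ref{mono}(ii), this costs the factor $\omega$. Slow the front at $v$ if the arc has fewer than $12m$ nodes, and slow the front at $w$ otherwise. Let $Q$ be the resulting law. We show that $Q[\text{success}]\ge0.9$ for large $t$. By compactness, it is enough to treat sequences of good states with fixed fronts and convergent $Z_i$, $i\in\mathbb Z_n$.

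Let $\tau$ be the end of the block or the first time that node $v+2m$ or node $w+2m$ has $|Z|<m^{-2}/2$, whichever comes first. Until $\tau$, these two nodes nearly always obey their signs. By Lemmas~\ref{reg} and~\ref{clean} and induction along the ring, nodes $v+2m,\dots,w-1$ nearly always request, and nodes $w+2m,\dots,v-1$ nearly always prune. Agent $b$ does not affect this or the motion of the fronts: either it is forced to prune, or $f_1$ is nearly always blocked by $a_n$.

Lemma~\ref{limit} therefore applies at both $v$ and $w$. By Lemma~\ref{speed}, with probability close to one for large $m$, both fronts advance by between $m/2$ and $3m/2$, and the slowed front advances less. On this event, nodes $v+2m$ and $w+2m$ only rise, so $\tau$ is the end of the block. The length of the arc stays in $[10m,14m]$. In all but $o(t)$ rounds there is a collision at the current first node of the arc.

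It remains to check the final state, scaled by $\Lambda t$.
\begin{itemize}
\item The signs in (G1) follow from $(*)$ with $y\to0$, because the ideal crossing times have no atom at the end of the block.
\item The nodes following the new fronts have nearly always had their initial availability. By $(*)$ with $y=2\Lambda m^{-2}$, each of the at most $8m$ candidates violates (G3) with probability $O(m^{-2})$. The same estimate gives (G4) after a block that is not near. After a near block, Lemma~\ref{mono} gives (G4).
\item By \eqref{drift}, each $Z_i$ has expected variation at most $3\Lambda$ in the old scale. The quantity $m+\operatorname{dist}(i,w)$ shrinks by a factor of at most 3. So (G2) fails with probability $\sum_iO((m+\operatorname{dist}(i,w))^{-3})=O(m^{-2})$.
\end{itemize}
In the limit $t\to\infty$, none of these bounds depends on $n$. Thus $Q[\text{success}]\ge0.9$.

Let $P$ be the law without slowing. The standard entropy inequality
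\[
P[E]\ge\exp\big(-(\mathrm{KL}(Q\|P)+\log2)/Q[E]\big)
\]
and \eqref{kl} give $P[\text{success}]\ge2^{-0.6\eta m}$ for large $m$. This proves the claim.

\emph{Reaching a good state.} Every finite sequence of coin outcomes has positive probability, and suitable coins make an agent request any given firm. Take $[v,w)=[2,2+10m)$ and a large $y$. Treat the agents in the order $a_n,\dots,a_1,b$. The treated agent alternates between requesting its first choice and pruning everything. All others request their second choices, except that $a_{i-1}$ requests its first choice while $a_i$ is treated for $i\in[v,w)$.

The treated counter moves geometrically in the required direction. We stop after a prune when it has the required sign and $|z|\in[y,2y]$, and it does not change afterwards. This takes $O(\log y)$ rounds in total. Then everyone requests the second choice until $t_0=\lceil2y/\eta\rceil$. The state at $t_0$ is good.

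\emph{Conclusion.} A lap takes at least $n/(2m)-1$ blocks, of which at most 33 are near. Since $\omega$ does not depend on $n$, for large $n$ the first $J$ blocks all succeed with probability at least $c'\Lambda^{-\eta J}$, where $c'>0$ does not depend on $J$. Take the largest $J$ with $\Lambda^Jt_0\le T$. The last block then contains at least $T/(4\Lambda)$ rounds with a collision.\qed

\subsection{Proof of Theorem \ref{t3}}

Let $n=2m+1$. The firms are $f_1,\dots,f_{n+1}$ and $h_1,\dots,h_k$. For $1\le i\le n$, chain agent $a_i$ has $u_{a_i}(f_i)=4n+1$ and $u_{a_i}(f_{i+1})=4n$. One further agent $a_0$ has $u_{a_0}(f_1)=3$ and distinct utilities in $[3-\delta-\delta^2,3-\delta]$ for the $h_j$. All other utilities are distinct numbers in $(0,1)$.

Order the pairs as $(a_0,f_1),(a_1,f_1),(a_1,f_2),(a_2,f_2),\dots,(a_n,f_{n+1})$, followed by the rest, sorted by increasing agent index and then by decreasing utility. Let the firms rank agents by this order. Both sides agree with the order, so the first pair of any submarket rank each other first. The market is therefore $\alpha$-reducible. Its stable matching is $\mu(a_i)=f_{i+1}$, and $\delta\le\Delta_*\le1$ for small $\delta$.

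Put $L=\lceil2\delta^{-2}\log\delta^{-2}\rceil$, $t=kL$, $T=\Lambda t$ and $\varepsilon=k^{-1/3}$. First fix a large $k$ and let $\delta\to0$. The firms $f_1,h_1,\dots,h_k$ are always available to $a_0$. As in Lemma~\ref{clean}, outside $O(\log T)$ rounds in expectation, $a_0$ is matched with whichever of them has the highest index.

The numerator under the square root in its index is at most $(1+o(1))\delta^2L$, with asymptotic equality once $\bar M_{a_0}\ge L$. A firm $h_j$ with more than $(1+o(1))L$ matches therefore comes after $f_1$. A firm $h_j$ with fewer than $(1-3\varepsilon)L$ matches comes before $f_1$ once $f_1$ has $L/\varepsilon^2=\varepsilon t$ matches. It follows that, in expectation, $a_0$ requests $f_1$ in $O(\varepsilon t)$ of the first $t$ rounds, and in all but $O(\varepsilon t)$ of the rounds in $(t,T]$.

Now let $k\to\infty$, with $\delta\to0$ fast enough that these estimates and Lemma~\ref{clean} hold. The other estimates of Section D do not depend on the number of firms. Node 1 is nearly always available before $t$ and nearly always blocked afterwards.

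By Lemma~\ref{reg} and induction, all nodes nearly always request before $t$. By $(*)$ and \eqref{drift}, at time $t$ all $Z_i$ lie in $[m^{-2},m^3]$ with probability $1-O(1/m)$. By Lemmas~\ref{limit} and~\ref{speed}, with probability at least $0.9$ the front starting at node 1 is still inside the chain at time $T$, and a chain agent collides in at least $T/2$ rounds.

Each such collision costs $4n$, and the agents together gain at most $n$ per round over $\mu$. Hence
\[
\sum_a\E R_a(T)\ge(1.8n-n)T\ge T=2^mkL .
\]
Since $k/|\F|\to1$ and $L\sim2\delta^{-2}\log T$, the right-hand side eventually exceeds $2^m|\F|\Delta_*^{-2}\log T$.\qed

\end{document}
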